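# A Short Convergence Proof for Manifold Sampling in L1 Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Larson, Menickelly, and Wild for manifold sampling, a trust-region method for minimizing $\|F(x)\|_1$. The theorem states that every cluster point of the iterates is Clarke stationary. We keep its hypotheses: $F$ has a Lipschitz continuous Jacobian, the models of $F$ are fully linear, and the generators come from sign patterns in the current trust region. The proof starts at an iterate near the cluster point and stops when the sum of the model gradient norm and the trust-region radius first becomes small. It needs no preliminary limit theorem for either quantity, no case distinction on the behavior of the iterate sequence, and no subdifferential calculus.

**Key words.** Composite Nonsmooth Optimization, Manifold Sampling, Derivative-Free Optimization, Trust-Region Methods

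**AMS subject classifications.** 90C56, 49J52

## 1. Introduction

We consider the minimization over $\mathbb{R}^n$ of

$$f(x)=\|F(x)\|_1=\sum_{i=1}^r |F_i(x)|, \tag{1.1}$$

where $F:\mathbb{R}^n\to\mathbb{R}^r$ has the following regularity.

**Assumption 1.** *For each $i$, the gradient $\nabla F_i$ exists on $\mathbb{R}^n$ and is Lipschitz continuous with constant $L_i$. We set $L=\sum_i L_i$.*

Larson, Menickelly, and Wild [7] introduced manifold sampling for this problem. At an iterate $x^k$ with trust-region radius $\Delta_k$, the method combines models of the $F_i$ with nearby sign patterns of $F$ to form an approximate subgradient $g^k$. Their main result [7, Theorem 8] is that all cluster points of $\{x^k\}$ are Clarke stationary, under Assumption 1 and two assumptions on the models and sign patterns (Assumptions 2 and 3 below).

We reprove this result with the same hypotheses and parameter ranges. The proof follows the single quantity

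$$\chi_k=\|g^k\|+\Delta_k. \tag{1.2}$$

While $\chi_k\ge\epsilon$, each move of the iterate is paid for by a proportional decrease in $f$, and the radius stays bounded away from zero. Near a cluster point, almost no decrease is left. Hence $\chi_k$ must fall below $\epsilon$ before the iterate can move far.

Section 2 fixes notation and discusses earlier proofs, and Section 3 states the algorithm. Section 4 contains the entire proof, which consists of two lemmas and the argument just described. Section 5 deduces the stochastic version of the theorem, and Section 6 records which features of the algorithm were used.

## 2. Background

Unmarked norms are Euclidean, $\mathcal{B}(x,\Delta)$ is the closed ball of radius $\Delta$ about $x$, and $\mathbf{co}$ denotes the convex hull. The matrix $\nabla F(x)\in\mathbb{R}^{n\times r}$ has columns $\nabla F_i(x)$.

### 2.1. Nonsmooth Optimization Preliminaries

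Under Assumption 1, $f$ is locally Lipschitz. Its Clarke directional derivative and subdifferential [2] are

$$f^\circ(x;d)=\limsup_{y\to x,\ t\downarrow 0}\frac{f(y+td)-f(y)}{t},\qquad \partial f(x)=\{v:\langle v,d\rangle\le f^\circ(x;d)\text{ for all }d\}. \tag{2.1}$$

A point $x$ is *Clarke stationary* if $0\in\partial f(x)$. By positive homogeneity in $d$, this means that $f^\circ(x;d)\ge0$ for every unit vector $d$. These definitions are all that we need from nonsmooth analysis.

### 2.2. Manifolds of (1.1)

The *sign pattern* $\mathbf{sign}(y)\in\{-1,0,1\}^r$ has entries $\operatorname{sgn}F_i(y)$, and the manifolds of [7] are the maximal connected sets on which it is constant. We work with the patterns directly. Let

$$P(y)=\{p\in\{-1,0,1\}^r:\ p_i=\operatorname{sgn}F_i(y)\text{ whenever }F_i(y)\neq0\}.$$

Then $\mathbf{sign}(y)\in P(y)$. Every $w\in\mathbf{co}\,P(y)$ has entries in $[-1,1]$ and agrees with $\mathbf{sign}(y)$ wherever $F_i(y)\ne0$. Consequently,

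$$\langle w,F(x)\rangle\le f(x)\quad\text{for all }x,\qquad\text{with equality at }x=y. \tag{2.2}$$

### 2.3. Related Work

The proof in [7] has several stages. Its Lemma 2 compares $g^k$ with subgradients, using Carathéodory's theorem and a chain rule. Its Lemma 3 gives a sufficient condition for a successful iteration. Lemmas 4 and 5 show that $\Delta_k\to0$ and $\liminf_k\|g^k\|=0$, and Lemma 7 passes to the limit using outer semicontinuity of $\partial f$. The theorem is then proved in three cases: finitely many successful iterations, infinitely many with convergent iterates, and infinitely many with nonconvergent iterates.

Later work extends manifold sampling to piecewise linear outer functions [4], to continuous selections [8], and to bound constraints [6]. Those papers analyze modified algorithms, and [6, 8] assume a bounded level set, which is not assumed in [7] or here.

Our proof reuses several known ideas.

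- The ratio estimates in our Lemma 2 come from [7, Section 3.1 and Lemmas 3 and 4]. We rederive them in terms of $\chi_k$.
- Bounding the distance traveled by the decrease in $f$, up to the first index with a small gradient, is classical for trust-region methods [3, Theorem 6.4.6]. A related estimate appears in the third case of the proof in [7].
- Kiwiel's analysis of gradient sampling [5, Theorem 3.3] seeks iterates near a given cluster point at which both the approximate subgradient and the sampling radius are small. We aim for iterates of the same kind.
- Bounding the radius from below up to a stopping index is standard in complexity analysis; see, for example, Chaudhry and Scheinberg [1, Section 2].
- Obtaining a subgradient from a smooth function that touches $f$ from below is also standard [9, Proposition 8.5].

What we add is the way these are combined. We stop on $\chi_k$ rather than on $\|g^k\|$, and we start next to the cluster point. One stopping argument then replaces both limit lemmas of [7] and all three cases.

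## 3. Manifold Sampling Algorithm

This section restates the setting of [7]. Iteration $k$ uses a model $M_k=(m_k^{F_1},\dots,m_k^{F_r})$ of $F$ that is *fully linear* in the following sense.

**Assumption 2.** *There are positive constants $\kappa_{i,\mathrm{ef}}$ and $\kappa_{i,\mathrm{eg}}$, independent of $k$, such that for all $i$ and all $y\in\mathcal{B}(x^k,\Delta_k)$,*

$$|F_i(y)-m_k^{F_i}(y)|\le\kappa_{i,\mathrm{ef}}\Delta_k^2,\qquad \|\nabla F_i(y)-\nabla m_k^{F_i}(y)\|\le\kappa_{i,\mathrm{eg}}\Delta_k.$$

*The models are twice continuously differentiable, with $\sum_i\|\nabla^2m_k^{F_i}\|\le\kappa_{\mathrm{mh}}$ everywhere. We set $\kappa_{\mathrm f}=\sum_i\kappa_{i,\mathrm{ef}}$ and $\kappa_{\mathrm g}=\sum_i\kappa_{i,\mathrm{eg}}$.*

### 3.1. Algorithmic Framework

Each iteration maintains a finite set $\mathfrak{G}^k$ of *generators*, which are vectors $\nabla M_k(x^k)p$ with $p\in\{-1,0,1\}^r$. The minimum-norm element of $\mathbf{co}\,\mathfrak{G}^k$ is denoted by $g^k$. It has the form $\nabla M_k(x^k)w^k$, where $w^k$ is a convex combination of the patterns $p$. The *master model* is $\langle w^k,M_k(\cdot)\rangle$.

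For a trial step $s^k$, let $\sigma^k=\mathbf{sign}(x^k+s^k)$ and define

$$a_k=\langle F(x^k)-F(x^k+s^k),\sigma^k\rangle,\qquad b_k=\langle M_k(x^k)-M_k(x^k+s^k),\sigma^k\rangle. \tag{3.1}$$

These are the actual and predicted reductions, measured with the sign pattern of the trial point. A step is submitted to the ratio test only if

$$b_k\ge\frac{\kappa_{\mathrm d}}{2}\|g^k\|\min\Big\{\Delta_k,\frac{\|g^k\|}{\kappa_{\mathrm{mh}}}\Big\}, \tag{3.2}$$

where the minimum is read as $\Delta_k$ if $\kappa_{\mathrm{mh}}=0$.

**Algorithm 1** (manifold sampling [7]). Fix $\eta_1,\kappa_{\mathrm d},\gamma_{\mathrm{dec}}\in(0,1)$, $\gamma_{\mathrm{inc}}\ge1$, $\kappa_{\mathrm{mh}}\ge0$, and $\eta_2>0$ with $\eta_2\kappa_{\mathrm{mh}}<1$. Given $x^0$ and $\Delta_0>0$, do the following for $k=0,1,\dots$

1. Build $M_k$ and an initial set $\mathfrak{G}^k$.
2. Compute $g^k$. If $\Delta_k\ge\eta_2\|g^k\|$, call the iteration *unacceptable* and go to Step 6.
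3. Approximately minimize the master model on $\mathcal{B}(x^k,\Delta_k)$ to get a trial point $x^k+s^k$ in this ball.
4. Compute $\sigma^k$ and $v=\nabla M_k(x^k)\sigma^k$.
   - If $v\notin\mathfrak{G}^k$, add $v$ to $\mathfrak{G}^k$ and return to Step 2.
   - If $v\in\mathfrak{G}^k$ but (3.2) fails, set $s^k=-\kappa_{\mathrm d}^{j^*}\Delta_kv/\|v\|$ and repeat Step 4. Here $j^*\ge0$ is the integer prescribed in [7, (3.7)]; its value will not matter.
5. Call the iteration *acceptable*. Call it *successful* if also $\rho_k=a_k/b_k>\eta_1$.
6. If the iteration is successful, set $x^{k+1}=x^k+s^k$ and $\Delta_{k+1}=\gamma_{\mathrm{inc}}\Delta_k$. Otherwise call it *unsuccessful*, and set $x^{k+1}=x^k$ and $\Delta_{k+1}=\gamma_{\mathrm{dec}}\Delta_k$.

From now on, quantities indexed by $k$ have their values at Step 6. Thus every acceptable iteration satisfies $\Delta_k<\eta_2\|g^k\|$, $\|s^k\|\le\Delta_k$, and (3.2). Like [7, Theorem 8], our theorem concerns an infinite sequence generated by the algorithm. Termination of the inner loop (Steps 2–4) is therefore part of its premise and is not studied here.

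### 3.2. Generator Sets

In our notation, the condition that [7] places on the generators reads as follows.

**Assumption 3.** *For every $k$,*

$$\{\nabla M_k(x^k)p:\ p\in P(x^k)\}\ \subseteq\ \mathfrak{G}^k\ \subseteq\ \{\nabla M_k(x^k)p:\ p\in P(y),\ y\in\mathcal{B}(x^k,\Delta_k)\}.$$

Step 4 preserves both inclusions, because every trial point lies in $\mathcal{B}(x^k,\Delta_k)$.

## 4. Analysis

### 4.1. Preliminaries

The first lemma shows that a point is nearly stationary if it is close to an iterate at which $\chi_k$ is small.

**Lemma 1.** *Let Assumptions 1–3 hold, and let $x^*\in\mathbb{R}^n$. There is a $\delta>0$ such that, whenever $\|x^k-x^*\|+\Delta_k\le\delta$, every unit vector $d$ satisfies*

$$f^\circ(x^*;d)\ge-\big(\|g^k\|+\kappa_{\mathrm g}\Delta_k+L\|x^k-x^*\|\big).$$

*Proof.* Choose $\delta$ so that each $F_i$ with $F_i(x^*)\ne0$ keeps its sign on $\mathcal{B}(x^*,\delta)$. Then $P(y)\subseteq P(x^*)$ for all $y$ in this ball, which contains $\mathcal{B}(x^k,\Delta_k)$. Assumption 3 therefore gives $g^k=\nabla M_k(x^k)w$ for some $w\in\mathbf{co}\,P(x^*)$.

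By (2.2), the smooth function $\langle w,F(\cdot)\rangle$ lies below $f$ and equals it at $x^*$. Taking $y=x^*$ in (2.1), we obtain

$$f^\circ(x^*;d)\ge\langle\nabla F(x^*)w,d\rangle\ge-\|g^k\|-\|\nabla F(x^*)w-g^k\|.$$

Since $|w_i|\le1$, Assumptions 1 and 2 give

$$\|\nabla F(x^*)w-g^k\|\le\sum_{i=1}^r\|\nabla F_i(x^*)-\nabla m_k^{F_i}(x^k)\|\le L\|x^k-x^*\|+\kappa_{\mathrm g}\Delta_k.\qquad∎$$

### 4.2. Analysis of Algorithm 1

The second lemma gives one inequality for each outcome of an iteration.

**Lemma 2.** *Let Assumptions 1 and 2 hold. There is a $c>0$ such that, for all $k$,*

*(a) if iteration $k$ is successful, then $f(x^k)-f(x^{k+1})\ge c\chi_k\Delta_k$;*

*(b) if iteration $k$ is unsuccessful, then $\Delta_k\ge c\chi_k$.*

*Proof.* On an acceptable iteration, $\Delta_k<\eta_2\|g^k\|$. Hence $\chi_k\le(1+\eta_2)\|g^k\|$, and the minimum in (3.2) is $\Delta_k$ because $\eta_2\kappa_{\mathrm{mh}}<1$. Thus

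$$b_k\ge\beta\chi_k\Delta_k>0,\qquad\text{where }\beta=\frac{\kappa_{\mathrm d}}{2(1+\eta_2)}.$$

If the iteration is successful, then (2.2) with $w=\sigma^k$ and $y=x^{k+1}$ gives

$$f(x^k)-f(x^{k+1})\ge a_k>\eta_1b_k\ge\eta_1\beta\chi_k\Delta_k.$$

If it is acceptable but unsuccessful, then $a_k\le\eta_1b_k$. Assumption 2, applied at $x^k$ and $x^k+s^k$, gives

$$2\kappa_{\mathrm f}\Delta_k^2\ge b_k-a_k\ge(1-\eta_1)\beta\chi_k\Delta_k.$$

If it is unacceptable, then $\chi_k\le(1+1/\eta_2)\Delta_k$. So we may take

$$c=\min\Big\{\eta_1\beta,\ \frac{(1-\eta_1)\beta}{2\kappa_{\mathrm f}},\ \frac{\eta_2}{1+\eta_2}\Big\}.\qquad∎$$

We can now prove [7, Theorem 8].

**Theorem 3.** *Let Assumptions 1–3 hold, and let $\{x^k\}$ be a sequence generated by Algorithm 1. Then every cluster point $x^*$ of $\{x^k\}$ satisfies $0\in\partial f(x^*)$.*

*Proof.* By Lemma 2(a), the values $f(x^j)$ are nonincreasing, so by continuity they decrease to $f(x^*)$. Take $\delta$ from Lemma 1, let $0<\epsilon\le\delta/3$, and choose $k$ with

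$$\|x^k-x^*\|\le\epsilon\qquad\text{and}\qquad f(x^k)-f(x^*)\le c\epsilon^2.$$

Let $N$ be the first index $j\ge k$ with $\chi_j<\epsilon$, and put $N=\infty$ if there is none. Let $S$ be the set of successful iterations $j$ with $k\le j<N$.

Summing Lemma 2(a) over $S$ gives $c\epsilon\sum_{j\in S}\Delta_j\le f(x^k)-f(x^*)\le c\epsilon^2$, that is,

$$\sum_{j\in S}\Delta_j\le\epsilon. \tag{4.1}$$

By Lemma 2(b), an iteration $j$ with $k\le j<N$ can reduce the radius only if $\Delta_j\ge c\epsilon$. Hence

$$\Delta_j\ge\min\{\Delta_k,\gamma_{\mathrm{dec}}c\epsilon\}>0\qquad\text{for }k\le j<N. \tag{4.2}$$

Together, (4.1) and (4.2) show that $S$ is finite. Then $N$ is finite too: otherwise all late iterations would be unsuccessful, and $\Delta_j\to0$ would contradict (4.2).

The iterate moves only on successful iterations $j$, and then by at most $\Delta_j$. So (4.1) gives $\|x^N-x^k\|\le\epsilon$. We now have

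$$\|x^N-x^*\|\le2\epsilon\qquad\text{and}\qquad\|g^N\|+\Delta_N<\epsilon.$$

Since $3\epsilon\le\delta$, Lemma 1 applies at iteration $N$ and yields

$$f^\circ(x^*;d)\ge-(1+\kappa_{\mathrm g}+2L)\epsilon$$

for every unit vector $d$. Letting $\epsilon\downarrow0$ completes the proof. ∎

## 5. Manifold Sampling as a Stochastic Algorithm

The stochastic variant in [7, Section 5] adds the sign patterns of randomly sampled points in the trust region. Theorem 3 does not depend on how such points are chosen, so we also recover [7, Theorem 10].

**Corollary 4.** *Let Assumption 1 hold, and let Algorithm 1 be run with randomly sampled generator sets. In every realization that satisfies Assumptions 2 and 3, all cluster points of the iterates are Clarke stationary.*

*Proof.* Apply Theorem 3 to that realization. ∎

## 6. Discussion

The proof separates the roles of the parts of the algorithm. The model gradients and generator sets are analyzed only in Lemma 1, and the ratio test only in Lemma 2. The proof of Theorem 3 then needs just the update rules of Step 6. The acceptability test links the two terms of $\chi_k$: it makes $\|g^k\|$ comparable to $\chi_k$ whenever the iterate moves. For this reason we never have to show beforehand that the radius is small.

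The argument uses $g^k\in\mathbf{co}\,\mathfrak{G}^k$ and the upper inclusion in Assumption 3, but neither the lower inclusion nor the minimum-norm property of $g^k$. It uses the trial step only through $\|s^k\|\le\Delta_k$ and (3.2). Theorem 3 therefore remains valid for any other inner loop that supplies these properties and keeps the same acceptability test, ratio test, and updates.
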